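# The Condition Number Threshold of Gaussian-Initialized Khatri-Rao Alternating Projections for Real Mixtures Is $(\log K)^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alternating projections (AP), started from a Gaussian point of the Khatri-Rao (KR) subspace, is known to find a mixing matrix column in one iteration when the mixing matrix is semi-unitary. We determine how far this assumption can be relaxed, for real overdetermined mixtures of $K\to\infty$ sources and an exactly known subspace. Let $\kappa$ be the condition number of the column-normalized mixing matrix. If $\kappa^4\log\log K=o(\log K)$, then with probability tending to one, the first iterate and all later ones are within a vanishing angle of a true column. No incoherence or randomness of the mixing matrix is needed. If $\kappa^6\log\log K=o(\log K)$, the iterates also converge exactly to a column. Conversely, we construct mixing matrices with $\kappa=O((\log K)^{1/4})$ for which, with probability tending to one, every iterate is nearly orthogonal to every column.**

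## I. Introduction

This paper concerns the per-source approach to blind identification of quasi-stationary sources due to Lee *et al.* [1], [2]. The local covariances span a KR subspace whose rank-one elements reveal the columns of the mixing matrix $A$, and AP searches for one such element. Theorem 1 of [1] says that one iteration from a Gaussian initial point suffices if $A$ is semi-unitary, a property that is enforced there by exact prewhitening. We ask how much of this property AP needs.

Two lines of work are closest. The first studies the landscape of the same rank-one search. Fornasier, Vybíral and Daubechies [3] treat nearly orthonormal columns. For the subspace power method [4], Kileel, Klock and Pereira [5] exclude spurious local optima under a frame condition, which for matrices with unit columns reads $\|A\|^2\le 61/60$. They also treat incoherent, random-like columns on a superlevel set of the objective. The second line analyzes leading eigenvectors of Gaussian contractions of nearly orthogonal tensors [6], [7]. To our knowledge, neither line gives a guarantee for all matrices of bounded condition number. Indeed, Section V shows that AP has spurious trapping regions in that class.

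We prove that the Gaussian initialization avoids such traps up to a condition number that grows with $K$, and we find the exponent of that growth. In the real, noiseless, overdetermined model:

- If $\kappa^4\log\log K$ is at most a small multiple of $\log K$, one iteration attains squared error $O(\kappa^4\log\log K/\log K)$ with high probability (Theorem 1).
- If $\kappa^4$ may be a large multiple of $\log K$, there are mixtures on which AP fails with high probability, however long it runs (Theorem 2).

The exponent has an informal explanation. The leading eigenvalue of the initial matrix is about $\tau=\sqrt{2\log K}$. A false direction can violate the KR criterion by a squared residual of order $\kappa^{-2}$, which lowers its eigenvalue by about $\tau/\kappa^2$. Coupling to other directions can raise that eigenvalue by about $\kappa^2/\tau$. These effects balance at $\kappa^4\approx\tau^2$.

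The proof needs finer tail estimates than the general Gaussian matrix bounds of [8]. We obtain them by splitting into raising and lowering operators, a standard device in operator theory (see, e.g., [9]). We also borrow spectral averaging [10], and its combination with interlacing [11], from the theory of random Schrödinger operators.

## II. Problem Statement

The local covariances are $R_m=AD_mA^T$, $m=1,\dots,M$, with $D_m$ diagonal. We assume:

- (A1) $A=[a_1,\dots,a_K]\in\mathbb R^{N\times K}$ has unit-norm columns and full column rank. Its condition number is $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$.
- (A2) The $R_m$ are known exactly and span the KR subspace $\mathcal U=\mathrm{span}\{a_ka_k^T\}_{k=1}^K$.

Let $U_1,\dots,U_K$ be a Frobenius-orthonormal basis of $\mathcal U$, and let $P$ be the orthogonal projector onto $\mathcal U$. The real-valued AP algorithm is

$$
H=\sum_i\zeta_iU_i,\qquad x^{(1)}=q_{\max}(H),\qquad x^{(j+1)}=q_{\max}\big(P(x^{(j)}x^{(j)T})\big),\tag{1}
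$$

where $\zeta\sim\mathcal N(0,I)$, and $q_{\max}$ returns a unit eigenvector for an eigenvalue of largest magnitude. The sign variable of [1] does not affect these vectors. All iterates lie in the range of $A$, so we take $N=K$ in Sections III and IV.

For a unit vector $x$, define the residual and the identification error by

$$
r(x)=\|xx^T-P(xx^T)\|_F,\qquad \theta(x)=\min_k\sin\angle(x,a_k).
$$

Note that $|r(x)-r(y)|\le\sqrt2\sin\angle(x,y)$.

Let $G=A^TA$ and $\Gamma=(G\circ G)^{-1}$, where $\circ$ is the entrywise product. Then

$$
H=A\,\mathrm{Diag}(\eta)A^T,\quad \eta\sim\mathcal N(0,\Gamma),\qquad
\mathrm{Cov}(\langle H,X\rangle,\langle H,Y\rangle)=\langle PX,PY\rangle.\tag{2}
$$

Throughout, $\tau=\sqrt{2\log K}$, $K$ is sufficiently large, and $c,C$ are positive absolute constants that may change from line to line.

## III. Properties of the KR Subspace

### A. Stability of the Criterion

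**Lemma 1. (Stability)** *We have $\|G\|,\|\Gamma\|\le\kappa^2$ and $S:=\sum_iU_i^2\preceq\kappa^2I$. Every unit vector $x$ satisfies $\theta(x)\le\kappa\,r(x)$.*

*Proof:* Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $G$. The Schur product theorem gives $G\circ G\succeq\lambda_-I$. Hence $\Gamma\preceq I/\lambda_-$ and

$$
S=\mathrm EH^2=A(\Gamma\circ G)A^T\preceq AA^T/\lambda_-\preceq\kappa^2I.
$$

Next, write $x=Ay$ and $R=xx^T-P(xx^T)$. The $k$th column of $RA^{-T}$ is $y_kx$ minus a multiple of $a_k$, so its norm is at least $|y_k|\theta(x)$. Therefore $r(x)\|A^{-1}\|\ge\|y\|\theta(x)\ge\theta(x)/\|A\|$. ■

**Lemma 2. (Descent)** *The residual never increases along (1). Once $r\le1/(4\kappa^2)$, each iteration multiplies $r^2$ by at most $1-1/(9\kappa^2)$, and the iterates converge to a column of $A$ up to sign.*

*Proof:* Let $x'$ be the successor of $x$, and put $Y=P(xx^T)$ and $R=xx^T-Y$. Then $x^TYx=\|Y\|_F^2=1-r^2>0$. For any unit $z\perp x$,

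$$
1-r(x')^2\ge\frac{\|Y\|^2}{\|Y\|_F^2}\ge\frac{\|Yx\|^2}{1-r^2}\ge1-r^2+(z^TRx)^2 .
$$

This proves monotonicity.

Suppose $0<r\le1/(4\kappa^2)$, and write a nearest column as $a=\pm\sqrt{1-\theta^2}\,x+\theta z$. Lemma 1 gives $\theta^2\le r/4\le1/16$. Expanding $a^TRa=0$ yields

$$
2\theta|z^TRx|\ge(1-\theta^2)r^2-\theta^2r\ge\tfrac{11}{16}r^2 .
$$

Thus $|z^TRx|\ge r/(3\kappa)$, which gives the rate. Finally, $\sin\angle(x',x)\le r/(1-r)$, so the iterates converge up to sign. The limit has zero residual and is therefore a column. ■

### B. Exponential Moments

The first bound below controls one large eigenvalue of $H$. The second shows that seeing two large eigenvalues from a fixed plane is quadratically less likely.

**Lemma 3.** *Let $m=\lceil\kappa^2\rceil$ and $\beta\ge0$. Let $v$ be a fixed unit vector, and let $\Omega$ be an antisymmetric matrix that is either constant or linear in $\zeta$. Then*

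$$
\mathrm E\,v^Te^{\beta H}v\le(1+\beta^2)^me^{\beta^2/2},\tag{3}
$$

$$
\mathrm E\langle\Omega,e^{\beta H}\Omega e^{\beta H}\rangle\le(1+2\beta^2)^{2m}e^{\beta^2}\,\mathrm E\|\Omega\|_F^2.\tag{4}
$$

*Proof:* In this proof, inner products and norms include expectation. Multiplication by $\zeta_i$ equals $\partial_i+\partial_i^*$, where $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$. Let $\Phi$ be a matrix whose entries are combinations of Hermite polynomials of total degree exactly $p$. Put $\mathcal C\Phi=\sum_iU_i\partial_i^*\Phi$. Then

$$
\|\mathcal C\Phi\|^2=\langle\Phi,S\Phi\rangle+\sum_{i,j}\langle U_i\partial_j\Phi,U_j\partial_i\Phi\rangle .
$$

Define the four-way array $\Psi_{wxyz}=\sum_i(U_i)_{wx}(\partial_i\Phi)_{yz}$. The last sum equals $\langle\Psi,\pi_{23}\Psi\rangle$, where $\pi_{23}$ exchanges the second and third indices. By orthonormality of the $U_i$,

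$$
\|\Psi\|^2=\sum_i\|\partial_i\Phi\|^2=p\|\Phi\|^2 .
$$

Hence $\|\mathcal C\Phi\|^2\le(m+p)\|\Phi\|^2$.

If $\Phi$ is antisymmetric, then $(\Psi-\pi_{23}\Psi-\pi_{24}\Psi)/3$ is the orthogonal projection of $\Psi$ onto arrays antisymmetric in their last three indices. Its inner product with $\Psi$ is nonnegative, and the two transpositions contribute equally. Thus $\langle\Psi,\pi_{23}\Psi\rangle\le\|\Psi\|^2/2$. The degree-raising part of $\Phi\mapsto H\Phi+\Phi H$ is $\mathcal C\Phi-(\mathcal C\Phi)^T$, so its squared norm is at most $4(m+p/2)\|\Phi\|^2$.

In both cases we have an operator $X=\mathcal D+\mathcal D^*$, where $\mathcal D$ maps degree $p$ to degree $p+1$ with squared norm at most $b(d+1+p)$. Here $(b,d)=(1,m-1)$ or $(2,2m-1)$.

Let $h_j$ be the orthonormal Hermite polynomials of $g\sim\mathcal N(0,1)$, so that $gh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Expand $X^j$ into raising and lowering steps, and compare each path with the corresponding path of this recurrence. For $\Phi$ of degree $q$, we obtain

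$$
|\langle\Phi,X^j\Phi\rangle|\le\|\Phi\|^2\,b^{j/2}\,\mathrm E[g^jh_{d+q}(g)^2].
$$

Summing the exponential series and using

$$
\mathrm E[e^{ug}h_l(g)^2]=e^{u^2/2}\sum_{j=0}^l\binom lj\frac{u^{2j}}{j!}\le(1+u^2)^le^{u^2/2}
$$

proves both bounds. ■

## IV. Convergence of AP without Prewhitening

In this section we assume $\kappa^4\le\log K$ and set

$$
\Delta=\kappa^2\log\log K,\quad w=10^{-3},\quad\tau_0=(1-w)\tau,\quad\mu=K^{-1/50},\quad\gamma=K^{-1/60}.
$$

For $\beta\le2\tau$, the polynomial factors in (3) and (4) are $e^{O(\Delta)}=K^{o(1)}$. An eigenvalue is called *high* if it is at least $\tau_0$. A high eigenvector is a unit eigenvector for such an eigenvalue.

**Lemma 4. (Spectral edge)** *With probability $1-O(1/\log K)$, we have $\|H\|\le2\tau$ and $\lambda_{\max}(H)\ge\tau-3\Delta/\tau$, and $H$ has at most $K^{2w}$ high eigenvalues.*

*Proof:* By (3), for $0\le u\le2\tau$ the expected number of eigenvalues that are at least $u$ is at most $Ke^{-u^2/2+O(\Delta)}$. Markov's inequality and the symmetry of the law of $H$ give the first and third claims.

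For the second, put $u=\tau-3\log\log K/\tau$ and $p=\Pr(g\ge u)$, so that $Kp\ge(\log K)^2$. The variables $a_k^THa_k$ are standard normal with correlations $G_{kl}^2$. Let $Z$ count those that are at least $u$. By the Hermite expansion, the covariance of two of its indicators is at most $G_{kl}^2p$. Hence $\mathrm{Var}\,Z\le\kappa^2Kp$ and $\Pr(Z=0)\le\kappa^2/(Kp)$. ■

The next lemma shows that different high eigenvectors involve essentially disjoint groups of sources.

**Lemma 5. (Separation)** *With probability at least $1-K^{-c}$, every pair of orthogonal high eigenvectors $v,v'$ of $H$ satisfies*

$$
\min\{|a_k^Tv|,|a_k^Tv'|\}<\mu\quad\text{for all }k,\tag{5}
$$

$$
\|P(vv'^T)\|_F\le\gamma,\qquad|\langle P(vv^T),P(v'v'^T)\rangle|\le\gamma,\qquad\mathrm{Var}_\Xi(v^T\Xi^2v')\le\gamma^2,\tag{6}
$$

*where $\Xi$ is an independent copy of $H$.*

*Proof:* Let $\Pi$ project onto the span of the high eigenvectors, and write $a\wedge b=ab^T-ba^T$. Taking $\beta=\tau_0$ in (4) gives

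$$
\mathrm E\|\Pi\Omega\Pi\|_F^2\le K^{-2+4w}\,\mathrm E\|\Omega\|_F^2.\tag{7}
$$

Let $\lambda,\lambda'$ be the eigenvalues of $v,v'$, and let $\delta=K^{-1/4}$.

*Step 1: (5) when $|\lambda-\lambda'|\ge\delta$.* Take $\Omega=a_k\wedge Ha_k$. Then $\mathrm E\|\Omega\|_F^2\le2\kappa^2$ and

$$
v^T\Omega v'=(\lambda'-\lambda)(a_k^Tv)(a_k^Tv').
$$

By (7) and a union bound over $k$, a violation has probability at most $2\kappa^2K^{-1+4w}\mu^{-4}\delta^{-2}\le K^{-c}$.

*Step 2: (5) when $|\lambda-\lambda'|<\delta$.* Let $\mathcal B_k$ be the event that such a violation occurs at $k$ and that $H$ has at most $K^{2w}$ high eigenvalues. Write $H=H'+g\,a_ka_k^T$, where $g=a_k^THa_k$ is standard normal and independent of $H'$. Fix $H'$, and let $T$ be the set of values of $g$ for which $\mathcal B_k$ occurs. We may suppose that $T$ is nonempty.

Let $\nu_g$ be the spectral measure of $H$ at $a_k$. The spectral averaging identity [10] states that $\int_{\mathbb R}\nu_g(\mathcal I)\,dg=|\mathcal I|$ for Borel sets $\mathcal I$. Take $\mathcal I$ to be the $\delta$-neighborhood of the high eigenvalues of the compression of $H$ to $a_k^\perp$. This compression does not depend on $g$. Interlacing gives $|\mathcal I|\le2\delta K^{2w}$, and also $\nu_g(\mathcal I)\ge\mu^2$ for $g\in T$. Therefore

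$$
|T|\le2\delta K^{2w}\mu^{-2}.
$$

Let $\mathcal E_k$ be the event $\nu_g([\tau_0-1,\infty))\ge\mu^2/4$. By (3), $\Pr(\mathcal E_k)\le\mu^{-2}K^{-1+2w}$.

If $g\in T$ is changed by at most $\mu/2$, the component of the original vector $v$ in the new eigenspaces below $\tau_0-1$ has norm at most $\mu/2$. So $\mathcal E_k$ holds throughout $[g-\mu/2,g+\mu/2]$. This interval has Gaussian measure at least $\mu\varphi(g)/2$, where $\varphi$ is the normal density. Consequently,

$$
\Pr(\mathcal B_k\mid H')\le|T|\sup_T\varphi\le4\delta K^{2w}\mu^{-3}\Pr(\mathcal E_k\mid H').
$$

It follows that $\sum_k\Pr(\mathcal B_k)\le4\delta\mu^{-5}K^{4w}\le K^{-c}$. The bound on the number of high eigenvalues fails with probability at most $K^{-c}$, by the proof of Lemma 4. This establishes (5).

*Step 3: proof of (6).* Put $f=A^Tv$, $f'=A^Tv'$ and $Q=G\circ G+\Gamma\circ\Gamma$. The row sums of $Q$ are at most $2\kappa^4$. By (5), $\|f\circ f'\|^2\le2\kappa^2\mu^2$.

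Apply (7) to each $a_k\wedge a_l$ and sum with weights $Q_{kl}$. With probability $1-K^{-c}$, all pairs $v,v'$ then satisfy

$$
\sum_{k,l}Q_{kl}(f_kf'_l-f_lf'_k)^2\le\mu^2 .
$$

Expanding the square gives

$$
\sum_{k,l}Q_{kl}f_k^2f_l'^2\le\tfrac12\mu^2+(f\circ f')^TQ(f\circ f')\le5\kappa^6\mu^2 .
$$

By (2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|P(vv'^T)\|_F^2&=(f\circ f')^T\Gamma(f\circ f')\le2\kappa^4\mu^2,\\
|\langle P(vv^T),P(v'v'^T)\rangle|&=\Big|\sum_{k,l}\Gamma_{kl}f_k^2f_l'^2\Big|\le\sqrt5\,\kappa^5\mu,\\
\mathrm{Var}_\Xi(v^T\Xi^2v')&\le2\|\Gamma\|^2\sum_{k,l}G_{kl}^2f_k^2f_l'^2\le10\kappa^{10}\mu^2 .
\end{aligned}
$$

These imply (6) for large $K$. ■

**Theorem 1. (One iteration for non-unitary $A$)** *There are absolute constants $c_0,C>0$ with the following property. Assume (A1), (A2), that $K$ is sufficiently large, and that $\kappa^4\log\log K\le c_0\log K$. Then, with probability at least $1-C/\log K$, all $j\ge1$ satisfy*

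$$
r(x^{(j)})^2\le C\,\frac{\kappa^2\log\log K}{\log K},\qquad
\theta(x^{(j)})^2\le C\,\frac{\kappa^4\log\log K}{\log K}.
$$

*If also $\kappa^6\log\log K\le c_0\log K$, then on the same event the iterates converge geometrically to a column of $A$ up to sign.*

*Proof:* Put $\varepsilon=\Delta/\tau^2$, and let $x$ be a unit eigenvector for $\lambda=\lambda_{\max}(H)$. It suffices to prove $r(x)^2\le C\varepsilon$ with the stated probability. Indeed, $-H$ has the same law as $H$, and Lemmas 1 and 2 give the remaining claims.

Write

$$
H=\sqrt{1-s^2}\,H_0+s\,\Xi,\qquad s=w/4,
$$

where $H_0$ and $\Xi$ are independent and have the law of $H$. We work on the events of Lemma 4 for all three matrices, and of Lemma 5 for $H$ and $H_0$.

Let $(\lambda_i,v_i)$, $i=1,\dots,\ell$, be the high eigenpairs of $H_0$, with the $v_i$ orthonormal and $\ell\le K^{2w}$. Let $\Pi$ project onto their span. Decompose $x=y+z$, where $y=\Pi x=\sum_iy_iv_i$.

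*Step 1: reduction to a diagonal problem.* Consider the matrices $(v_i^T\Xi v_j)$ and $(v_i^T(\Xi^2-S)v_j)$. By (6), given $H_0$, their off-diagonal parts have expected squared Frobenius norm at most $\ell^2\gamma^2$. So with probability $1-K^{-c}$, both parts have norm at most $K^{-1/100}$. Writing $\xi_i=v_i^T\Xi v_i$, we obtain

$$
y^THy=\sum_iy_i^2\,v_i^THv_i+O(K^{-1/100}),\tag{8}
$$

$$
\|(I-\Pi)\Xi y\|^2=y^T\Xi^2y-\|\Pi\Xi y\|^2\le\sum_iy_i^2\big(\|\Xi v_i\|^2-\xi_i^2\big)+\kappa^2+1 .
$$

Moreover, $z^THz\le(\tau_0+2s\tau)\|z\|^2=(1-2s)\tau\|z\|^2$, and

$$
2z^THy=2s\,z^T\Xi y\le s\tau\|z\|^2+\frac s\tau\|(I-\Pi)\Xi y\|^2 .
$$

Adding these estimates gives

$$
\lambda\le\sum_iy_i^2B_i+(1-s)\tau\|z\|^2+C\Delta/\tau,\tag{9}
$$

where

$$
B_i=\sqrt{1-s^2}\,\lambda_i+s\xi_i+\frac s\tau\big(\|\Xi v_i\|^2-\xi_i^2\big).
$$

*Step 2: a large residual lowers $B_i$.* Fix $H_0$ and $i$, and put $r_i=r(v_i)$. In the standard Gaussian coordinates $\zeta'$ of $\Xi$, write

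$$
\xi_i=u^T\zeta',\qquad\|\Xi v_i\|^2-\xi_i^2=\zeta'^TJ\zeta' .
$$

Here $\|u\|^2=1-r_i^2$, $J\succeq0$ and $\mathrm{tr}\,J\le\kappa^2$. Computing $\|\Xi\|_F^2$ in an orthonormal basis containing $v_i$ shows that $uu^T+2J\preceq I$. Hence $I-2sJ\succeq(1-s)I+s\,uu^T$, and

$$
u^T(I-2sJ)^{-1}u\le\frac{1-r_i^2}{1-sr_i^2}\le1-\frac{r_i^2}2 .
$$

Also $\det(I-2sJ)^{-1/2}\le e^{\kappa^2}$. Gaussian integration therefore gives

$$
\mathrm E_\Xi\exp\big(s\tau u^T\zeta'+s\zeta'^TJ\zeta'\big)\le\exp\big(\kappa^2+s^2\tau^2/2-s^2\tau^2r_i^2/4\big).
$$

Summing over $i$, and using (3) and $K=e^{\tau^2/2}$, we get

$$
\mathrm E\sum_ie^{\tau B_i+s^2\tau^2r_i^2/4}\le e^{\kappa^2+s^2\tau^2/2}\,\mathrm E\,\mathrm{tr}\,e^{\sqrt{1-s^2}\,\tau H_0}\le e^{\tau^2+C\Delta}.
$$

By Markov's inequality, with probability at least $1-1/\log K$, every $i$ satisfies $B_i\le\tau-s^2\tau r_i^2/4+C\Delta/\tau$. Substituting in (9) and using $\lambda\ge\tau-3\Delta/\tau$ yields

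$$
\sum_iy_i^2r_i^2+\|z\|^2\le C\varepsilon .\tag{10}
$$

*Step 3: matching eigenvectors of $H_0$ and $H$.* Let $x_1=x,x_2,\dots$ be an orthonormal family of high eigenvectors of $H$ spanning all its high eigenspaces, and let $\Pi'$ project onto their span. Since $(\lambda I-H)x=0$,

$$
y^T(\lambda I-H)y=z^T(\lambda I-H)z\le4\tau\|z\|^2 .
$$

We also have $\lambda I-H\succeq(w\tau/2)(I-\Pi')$. Together with (8) and (10), these give $\sum_iy_i^2\|(I-\Pi')v_i\|^2\le C\varepsilon$. Hence there is an index set $\mathcal G$ such that

$$
\sum_{i\in\mathcal G}y_i^2\ge\tfrac12,\qquad r_i^2+\|(I-\Pi')v_i\|^2\le C\varepsilon\quad(i\in\mathcal G).\tag{11}
$$

For $i\in\mathcal G$, let $\hat v=\Pi'v_i/\|\Pi'v_i\|=\sum_j\beta_jx_j$. Then $r(\hat v)^2\le C\varepsilon$. Applying (6) to $H$ gives

$$
1-C\varepsilon\le\|P(\hat v\hat v^T)\|_F^2\le\sum_j\beta_j^4+O(K^{2w}\gamma)\le\max_j\beta_j^2+K^{-1/100}.
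$$

So there is an index $j(i)$ with $\sin^2\angle(v_i,x_{j(i)})\le C\varepsilon$. In particular, $r(x_{j(i)})^2\le C\varepsilon$.

*Step 4: some $i\in\mathcal G$ has $j(i)=1$.* Suppose not. Since $\kappa^2\varepsilon\le c_0/2$, Lemma 1 shows for small $c_0$ that each $i\in\mathcal G$ has a column $a_{k(i)}$ with absolute inner product at least $1/2$ with both $v_i$ and $x_{j(i)}$.

By (5), the indices $k(i)$ are distinct, and $a_{k(i)}$ has absolute inner product below $\mu$ with $x$ and with every $v_{i'}$, $i'\ne i$. Expanding $a_{k(i)}^Tx$ gives

$$
|y_i|/2\le(1+\sqrt\ell)\mu+|a_{k(i)}^Tz| .
$$

Therefore

$$
\sum_{i\in\mathcal G}y_i^2\le32\ell^2\mu^2+8\kappa^2\|z\|^2\le o(1)+Cc_0 .
$$

For small $c_0$ this contradicts (11). Thus $r(x)^2\le C\varepsilon$. ■

## V. A Mixture on Which AP Fails

We now show that the exponent $1/4$ cannot be increased, even if the columns have small coherence and AP may run forever.

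**Theorem 2. (Failure beyond the threshold)** *For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds for all sufficiently large $K$. Let*

$$
C_\epsilon(\log K)^{1/4}\le\kappa_0\le(\log K)^{1/2}.
$$

*There is a $K\times K$ matrix $A$ satisfying (A1), with $\kappa\le\kappa_0$ and $|a_k^Ta_l|\le\epsilon$ for $k\ne l$, for which the iterates (1) obey*

$$
\Pr\big(|a_k^Tx^{(j)}|\le\epsilon\ \text{ for all }k\text{ and all }j\ge1\big)\ge1-e^{-c_\epsilon\kappa_0^2}.
$$

*Proof:* Let $t=\min\{10^{-3},\epsilon/21\}$, $n=\lfloor\kappa_0^2\rfloor$ and $b=t^2n/100$. Choose $C_\epsilon$ so that $n\ge10\tau/t^3$, that is, $\tau^2/(nt^4)\le b$.

Take $\lfloor K/n\rfloor$ mutually orthogonal blocks. Each has orthonormal coordinates $e_0,\dots,e_n$ and contains the columns

$$
a_k=t\,e_0+\sqrt{1-t^2}\,e_k,\qquad k=1,\dots,n.
$$

Complete $A$ with fewer than $n$ orthonormal columns in new coordinates. The coherence is $t^2$, and $\kappa^2=1+nt^2/(1-t^2)\le\kappa_0^2$. Passing to an orthonormal basis of the range of $A$ makes the matrix square without changing AP. We compute in the original coordinates.

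In each block, the only nonzero entries of $H$ are

$$
H_{00}=h=t^2\sum_k\eta_k,\qquad H_{kk}=(1-t^2)\eta_k,\qquad H_{0k}=H_{k0}=t\sqrt{1-t^2}\,\eta_k .
$$

The blocks are independent, and within a block $\eta$ has inverse covariance $(1-t^4)I+t^4\mathbf 1\mathbf 1^T$. Thus its component in $\mathbf 1^\perp$ is isotropic with variance $1/(1-t^4)$ and is independent of $h$. Furthermore,

$$
r(e_0)^2=1-\mathrm{Var}\,h=\frac{1-t^4}{1-t^4+nt^4}\le\frac1{nt^4}.\tag{12}
$$

*Step 1: each $e_0$ traps AP.* Put $\rho=20t$. Let $x=x_0e_0+y$ be a unit vector in one block, with $y\perp e_0$ and $\|y\|\le\rho$. By (2), $\|P(e_0y^T+ye_0^T)\|_F\le2t\rho$. For large $n$, therefore,

$$
\|P(xx^T)-e_0e_0^T\|_F\le2\rho^2+2t\rho+(nt^4)^{-1/2}\le\rho/4 .
$$

The next iterate lies in the same block, and its component orthogonal to $e_0$ has norm at most $(\rho/4)/(1-\rho/4)\le\rho$. Every vector in this trap satisfies $|a_k^Tx|\le t+\rho\le\epsilon$ for all columns.

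Since $-H$ and $H$ have the same law, it remains to show that the eigenvector $x$ for $\lambda=\lambda_{\max}(H)$ lies in a trap.

*Step 2: a lower bound on $\lambda$.* By (2), Gaussian tail bounds and $n\le\log K$, the following hold with probability at least $1-K^{-1/4}$:

- Every block has $\|\eta\|\le4\tau$.
- All diagonal entries have magnitude at most $1.5\tau$, and those of the completing columns have magnitude below $\tau$.
- No block has two diagonal entries above $0.8\tau$.

For the last item, the sum of two diagonal entries has variance at most $2$. Each of the at most $Kn$ pairs thus violates it with probability at most $K^{-1.28}$. On this event, the off-diagonal part of $H$ has norm at most $4t\tau$, and $\|H\|\le2\tau$.

Consider the block with the largest $h$. The maximum of $\lfloor K/n\rfloor$ independent standard normals is below $\tau-b/\tau$ with probability at most $\exp(-ce^{b/2}/(n\tau))\le e^{-n}$. Outside this event, (12) gives $h\ge\tau-2b/\tau$. By independence of the component in $\mathbf 1^\perp$, this block also has $\|\eta\|^2\ge n/2$ with probability at least $1-e^{-cn}$.

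Evaluating $(\lambda I-H)^2\preceq4\tau(\lambda I-H)$ at its vector $e_0$ gives

$$
4\tau(\lambda-h)\ge t^2(1-t^2)\|\eta\|^2\ge40b .
$$

Hence

$$
\lambda\ge\tau+8b/\tau .\tag{13}
$$

*Step 3: eigenvectors near the true columns do not reach (13).* Almost surely, $x$ is supported on one block. Let $D$ be the diagonal part of that block, and let $k$ index its largest entry. We have $\|(\lambda I-D)x\|\le4t\tau$, and $\lambda-D_{ll}\ge0.2\tau$ for $l\ne k$. Thus $\sin\angle(x,e_k)\le20t$. If $k=0$, then $x$ is in the trap.

Suppose $k\ge1$. Let $\Lambda_k$ be the largest eigenvalue of the principal submatrix indexed by $\{0,k\}$. Eliminating $x_l=H_{0l}x_0/(\lambda-H_{ll})$ for $l\notin\{0,k\}$ gives

$$
\lambda\le\Lambda_k+\frac{x_0^2}{x_0^2+x_k^2}\sum_{l\ne0,k}\frac{H_{0l}^2}{\lambda-H_{ll}}\le\Lambda_k+\frac{4000t^4}\tau\sum_{l\ne k}\eta_l^2 .
$$

Let $Y_k$ be the squared norm of $(\eta_l)_{l\ne k}$ after its average has been subtracted. Since $|\sum_{l\ne k}\eta_l|\le2\tau/t^2$, we have $\sum_{l\ne k}\eta_l^2\le Y_k+n$. So (13) forces

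$$
\tau\Lambda_k+4000t^4(Y_k+n)\ge\tau^2+8b .\tag{14}
$$

For a fixed block and index $k$, the variable $(1-t^4)Y_k$ is $\chi^2_{n-2}$. It is independent of $(h,\eta_k)$, and hence of $\Lambda_k$. This gives $\mathrm Ee^{4000t^4Y_k}\le e^{16000t^4n}$.

Also, $\Lambda_k$ is at most the Frobenius norm of the $2\times2$ submatrix. By (2), that submatrix is a centered three-dimensional Gaussian vector with covariance at most $I$. Thus $\mathrm Ee^{\tau\Lambda_k}\le C\tau^2e^{\tau^2/2}$.

By Markov's inequality and a union bound, (14) holds for some block and index with probability at most

$$
CK\tau^2\exp\big(-\tau^2/2+20000t^4n-8b\big)\le C\tau^2e^{-6b}.
$$

Since $\tau\le n\le\log K$, all the exceptional probabilities add up to at most $e^{-c_\epsilon\kappa_0^2}$. ■

Two consequences are worth noting. First, these mixtures require at least $\frac12e^{c_\epsilon\kappa_0^2}$ independent Gaussian starts for any run to exceed overlap $\epsilon$ with a column with probability $1/2$. Second, Step 1 needs only that $n$ exceed a constant depending on $t$. Traps therefore exist already at bounded $\kappa$, where Theorem 1 shows that the Gaussian initialization avoids them with high probability.

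## VI. Conclusion

For real overdetermined mixtures with an exact KR subspace, the one-iteration property of [1] persists with vanishing error whenever $\kappa=o((\log K/\log\log K)^{1/4})$. At a constant multiple of $(\log K)^{1/4}$, the same algorithm can stay nearly orthogonal to all columns forever. In particular, any preprocessing that keeps $\kappa$ bounded suffices, as $K\to\infty$, for a run of AP to converge exactly to a column with high probability.

The two thresholds differ by a factor $(\log\log K)^{1/4}$. Exact convergence, as opposed to vanishing error, is proved only up to a constant multiple of $(\log K/\log\log K)^{1/6}$. The results are asymptotic and their constants are not optimized. They do not cover complex initializations or errors in the estimated covariances.
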